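# Weighted Discounted Criteria with Infinite Action Sets and Simultaneous Moves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feinberg and Shwartz proved that a finite Markov decision model, whose criterion is a sum of rewards discounted at different rates, has an optimal strategy that is eventually stationary. This conclusion fails for continuous action sets and for finite zero-sum games with simultaneous moves. We prove a theorem that contains theirs and covers both cases. If the state space is finite and the data are definable in an o-minimal structure, there are optimal Markov strategies each of whose coordinates is eventually constant or strictly monotone. Hence the strategies converge, and all discrete decisions and supports of mixed actions become stationary after a finite time. For subanalytic data, the strategies and values are eventually given by convergent power series in finitely many geometric sequences. For semialgebraic data with algebraic coefficients, an algorithm finds the stabilization time, the exact limit, and the expansion to any order. Smoothness of the data does not suffice for these results.

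*Key words.* Dynamic programming, stochastic games, several discount factors, o-minimal structures.

---

When rewards are discounted at different rates, their relative weights change with time, and so do the optimal decisions. The basic structural question is whether these decisions settle down. For finite state and action sets, Feinberg and Shwartz (1994, Theorem 3.8) proved that some optimal strategy is $(N,\infty)$-stationary, that is, Markov and stationary from a time $N$ on. They identified its stationary part as a lexicographic optimum and gave an algorithm for finding it.

Later exact results of this kind keep the action sets finite. Altman, Feinberg, and Shwartz (2000) treated games with perfect information. Carmon and Shwartz (2009) treated discount functions that are infinite sums of exponentials. Bahmani et al. (2026) obtained a polynomial algorithm for suitably spaced discount factors.

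Eventual stationarity fails when actions range over an interval (Feinberg and Shwartz 1994, Example 3.16) and when players move simultaneously (Altman, Feinberg, and Shwartz 2000). In these settings it is known that optimal Markov strategies and $\epsilon$-optimal $(N,\infty)$-stationary strategies exist (Filar and Vrieze 1992, Feinberg and Shwartz 1994). Altman, Feinberg, Filar, and Gaitsgory (2001) proved convergence of the solution sets of perturbed matrix games and applied it to weighted discounted repeated games, which have one state. To our knowledge, even the existence of convergent optimal strategies has not been established for finite games with several states.

For a single discount factor, Bewley and Kohlberg (1976) and Bolte, Gaubert, and Vigeral (2015) exclude oscillation by observing that the value solves a finite system of definable equations. Our values solve an infinite backward recursion, so that argument does not apply. Series solutions of nonlinear $q$-difference equations are studied by Cano and Fortuny Ayuso (2012) and by Gontsov, Goryuchkina, and Lastra (2020), but our recursion is a nonsmooth system with several time scales. Non-oscillation results for definable differential equations appear in Le Gal, Matusinski, and Sanz Sánchez (2020) and in the preprint arXiv:2612.33902.

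Two ideas in our proof come from elsewhere. Adjoining the solution of an equation of least complexity goes back to Kaplansky (1942), and is combined with fixed point arguments in the work of Aschenbrenner, van den Dries, and van der Hoeven (2024) on maximal Hardy fields. The use of invariant sets as certificates comes from program verification; see Almagor et al. (2018).

Section I describes the model. Section II proves eventual monotonicity (Theorem 2.5). Section III gives the convergent expansions (Theorem 3.4), the algorithm (Theorem 3.8), and examples that delimit the hypotheses.

## I. Definitions and examples.

The model has a controller, who maximizes, and an opponent, who minimizes. It consists of

(i) a finite state space $\mathbf X$ with $n$ elements,

(ii) nonempty compact action sets $\mathbf A(x)$ and $\mathbf B(x)$ in Euclidean spaces,

(iii) transition probabilities $p(y\mid x,a,b)$ and rewards $r_k(x,a,b)$, $k=1,\dots,K$, all continuous in $(a,b)$,

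(iv) discount factors $1>\beta_1>\dots>\beta_K>0$, where $K\ge2$.

Strategies $\pi,\sigma$ of the two players may be randomized and may depend on the history. The criterion is $V=\sum_kV_k$, where

$$V_k(x;\pi,\sigma)=\mathbb E_x^{\pi,\sigma}\sum_{t=0}^\infty\beta_k^t\,r_k(x_t,a_t,b_t).\tag{1.1}$$

Let $\lambda_t\in\mathbb R^K$ have coordinates $\lambda_{k,t}=(\beta_k/\beta_1)^t$. For $w\in\mathbb R^n$ put

$$L_t(x,w;a,b)=\sum_k\lambda_{k,t}\,r_k(x,a,b)+\beta_1\sum_yp(y\mid x,a,b)\,w(y).\tag{1.2}$$

We assume that

(v) each function $L_t(x,w;\cdot,\cdot)$ has a saddle point. Its value is denoted by $T_tw(x)$.

In a *decision model* the sets $\mathbf B(x)$ are singletons, so (v) is automatic and we omit $b$ and $\sigma$. In a *finite game* the action sets are simplices of mixed actions and the data are bilinear, so (v) is the minimax theorem.

Throughout, $|\cdot|$ is the maximum norm. The maps $T_t$ are $\beta_1$-Lipschitz, so the recursion

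$$W_t=T_tW_{t+1},\qquad t=0,1,\dots\tag{1.3}$$

has a unique bounded solution. Let $\mathbf A_t(x)\times\mathbf B_t(x)$ be the compact set of saddle points of $L_t(x,W_{t+1};\cdot,\cdot)$. If the controller always acts in $\mathbf A_t(x_t)$, the reward accumulated before time $t$ plus $\beta_1^tW_t(x_t)$ is a bounded submartingale, whatever the opponent does. The symmetric statement holds for the opponent. Thus $\beta_1^tW_t$ is the value of the rewards from time $t$ on, and such strategies are optimal from every time and state.

Let $\phi_t(x)$ and $\chi_t(x)$ be the first points of $\mathbf A_t(x)$ and $\mathbf B_t(x)$ in the lexicographic order of coordinates. We study these optimal Markov strategies through the vector

$$\zeta_t=(W_t,\phi_t,\chi_t)=\Phi(\lambda_t,W_{t+1}).\tag{1.4}$$

The map $\Phi$ is defined from the data by a first-order formula.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^j$, called *definable*, with the following properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is, and a model is definable if the data (ii)–(iii) are.

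The globally subanalytic sets, called *subanalytic* below, form such a structure. It covers all finite games, and all real-analytic data on compact semialgebraic action sets. Every o-minimal structure can be enlarged to one in which $\exp$ is definable (Speissegger 1999), so entropy terms and real powers are also admissible.

We use the following standard facts (van den Dries 1998).

- First-order formulas in definable sets define definable sets, and definable families of nonempty sets have definable selections.
- Definable sets and maps admit finite $C^1$ cell decompositions.
- In a definable family, the dimension depends definably on the parameter, and the finite members have bounded size.
- Definable maps do not increase dimension. The frontier $\operatorname{fr}Z=\overline Z\setminus Z$ of a nonempty definable set has smaller dimension than $Z$.
- A definable subset of $\mathbb R^d$ has empty interior exactly when its dimension is less than $d$. Boundaries of definable sets have empty interior.

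**Example 1.1.** In Example 3.16 of Feinberg and Shwartz (1994) there is one state, $\mathbf A=[0,1]$, $(\beta_1,\beta_2)=(\frac12,\frac14)$, $r_1=1-a^2$ and $r_2=a-a^2$. With $\lambda=2^{-t}$,

$$\phi_t=\frac{\lambda}{2(1+\lambda)},\qquad W_t=2+\sum_{j=0}^\infty\frac{4^{-j}\lambda^2}{4(2^j+\lambda)}.$$

The last function has infinitely many poles. Thus polynomial data can give a value that is not semialgebraic in $\lambda$. When there are several states, the optimal actions depend on such functions.

**Example 1.2.** The limit of an optimal strategy need not be lexicographically optimal for three criteria. Take one state, actions $(a,a')\in[0,1]^2$, discount factors $\frac12,\frac14,\frac1{16}$, and $r_1=-a^2$, $r_2=2aa'$, $r_3=-a'$. At time $t$ one maximizes

$$-(a-2^{-t}a')^2+4^{-t}a'^2-8^{-t}a'.$$

For $t\ge1$ the unique maximizer is $(2^{-t},1)$. Its limit $(0,1)$ gives the same $V_1$ and $V_2$ as $(0,0)$, and a smaller $V_3$.

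## II. The structure of optimal strategies.

We first study definable contracting recursions in general. Fix an o-minimal structure and an integer $m\ge1$. We identify sequences that agree for all large $t$, and relations between sequences are understood to hold for all large $t$. The shift $(\tau\alpha)_t=\alpha_{t+m}$ is then a bijection.

A set $M$ of real sequences is *tame* if it contains the constants, it is closed under all definable functions $\mathbb R^j\to\mathbb R$, and each of its elements is eventually positive, eventually zero, or eventually negative. It is *invariant* if $\tau M=M$.

An *$M$-family* of sets has the form $Z_t=\{v:(\alpha_t,v)\in Z\}$, with $Z$ definable and $\alpha\in M^j$. An $M$-family of maps has the form $F_t(v)=F(\alpha_t,v)$, with $F$ definable. The definition of a tame set and definable selection give the following properties.

- (T1) A first-order statement about $M$-families and elements of $M$ is eventually true or eventually false. In particular, an $M$-family has a well-defined dimension.
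- (T2) A real sequence defined by a first-order formula from such data belongs to $M$. A nonempty $M$-family in $\mathbb R^n$ contains a point of $M^n$.
- (T3) Every element of $M$ has a limit in $[-\infty,\infty]$, since it is eventually comparable with every constant.

An *$M$-contraction* with constant $\kappa<1$ is an $M$-family of $\kappa$-Lipschitz maps $F_t:\mathbb R^n\to\mathbb R^n$ with $F_t(0)$ bounded. Its *solution* is the unique bounded sequence $w$ with $w_t=F_t(w_{t+m})$. The *defect* of a sequence $z$ is $|F_t(z_{t+m})-z_t|$.

**Lemma 2.1.** *Let $M$ be tame and invariant, let $w$ be the solution of an $M$-contraction, and let $z\in M^n$ be bounded, with defect $e$. If $e=0$ then $w=z$. Otherwise $(w-z)/e$ converges to a nonzero vector.*

**Proof.** The first case follows from uniqueness. In the second case $e$ is a bounded positive element of $M$. By (T3), $e_{t+m}/e_t$ has a limit, which is at most $1$ because $e$ is bounded. Choose $\theta>1$ with $\kappa\theta<1$. Then $e_{t+m}\le\theta e_t$. Iterating the inequality $|w_t-z_t|\le e_t+\kappa|w_{t+m}-z_{t+m}|$ shows that $y=(w-z)/e$ is bounded by $1/(1-\kappa\theta)$.

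We have $y_t=G_t(y_{t+m})$, where

$$G_t(v)=\frac{F_t(z_{t+m}+e_{t+m}v)-z_t}{e_t}.$$

These maps are $\kappa\theta$-Lipschitz, and $|G_t(0)|=1$. By (T3) they converge pointwise to a contraction $G$ with $|G(0)|=1$. Its fixed point $c$ is therefore nonzero. Finally,

$$|y_t-c|\le\kappa\theta\,|y_{t+m}-c|+|G_t(c)-c|.$$

Taking upper limits gives $y_t\to c$. ■

**Lemma 2.2.** *An $M$-family of dimension $d\ge1$ in $\mathbb R^n$ is a finite union of $M$-families of the following two kinds: families of smaller dimension, and families which, after a fixed permutation of coordinates, are graphs of $C^1$ maps $h_t:U_t\to\mathbb R^{n-d}$ with $U_t\subset\mathbb R^d$ open and all partial derivatives in $[-1,1]$.*

**Proof.** This is a standard construction. Decompose the defining set into $C^1$ cells, listing the parameters first, and consider a cell with $d$-dimensional fibers. At each point of a fiber, choose the first set of $d$ coordinates whose minor, in a basis of the tangent space, has the largest absolute value. By Cramer's rule, the tangent space is the graph over these coordinates of a matrix with entries in $[-1,1]$.

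Partition the cell according to this definable choice. Decompose each part again, listing the chosen coordinates directly after the parameters. A resulting $d$-dimensional fiber has the same tangent spaces as before. Its projection to the chosen coordinates is therefore an open cell, and it is a $C^1$ graph over that cell. ■

Call a bounded sequence $u$ in $\mathbb R^d$, $d\ge1$, *generic over $M$* if the following holds. For every $M$-family $S$ in $\mathbb R^d$ with empty interior, there are $z\in M^d$ and a bounded positive $e\in M$ such that

$$|u-z|=o(e),\qquad \operatorname{dist}(u,S)/e\to\infty.\tag{2.1}$$

The distance to the empty set is $\infty$. A generic sequence does not belong to $M^d$, since otherwise we could take $S=\{u\}$.

The next lemma is the main step. It restricts the recursion to a set of least dimension that stays close to the solution.

**Lemma 2.3.** *Let $M$ be tame and invariant. Let $w$ be the solution of an $M$-contraction $F$ on $\mathbb R^n$ with constant at most $1/(2n)$. If $w\notin M^n$, then some $M$-contraction has a solution that is generic over $M$.*

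**Proof.** *Step 1: scales.* Call a bounded positive $e\in M$ a *scale* if $|w-z|=o(e)$ for some $z\in M^n$, and call such a $z$ a *center* of $e$. By Lemma 2.1, the defect $e$ of any bounded $z\in M^n$ satisfies

$$(w-z)/e\to c\ne0.\tag{2.2}$$

So this defect is a scale, with center $z+ce$. In particular, scales exist. Applying (2.2) to a center shows that for every scale $e$ there is a scale $e'=o(e)$. Any two scales are comparable, since $M$ is tame.

Say that an $M$-family $Z$ *follows* $w$ if $\operatorname{dist}(w,Z)=o(e)$ for every scale $e$. Suppose that $Z$ is nonempty and does not follow $w$. By (T3), for some scale $e$ with center $z$, the ratio

$$\operatorname{dist}(w,Z)/e=\operatorname{dist}(z,Z)/e+o(1)$$

has a nonzero limit. Passing to a smaller scale, we obtain

$$\operatorname{dist}(w,Z)/e\to\infty\quad\text{for all sufficiently small scales }e.\tag{2.3}$$

This also holds for empty $Z$. Consequently, if a finite union follows $w$, then so does one of its members. By (2.2), no single point of $M^n$ follows $w$. Hence no family of dimension $0$ does.

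If $Z$ follows $w$, then every scale $e$ has a center in $Z$. Indeed, take a center $z$ and a scale $e'=o(e)$, and use (T2) to select a point of $Z$ within $\operatorname{dist}(z,Z)+e'$ of $z$.

*Step 2: a Lipschitz graph.* The family $\mathbb R^n$ follows $w$. Let $Z$ be a family of least dimension $d$ that follows $w$. Then $d\ge1$. By Lemma 2.2 we may assume that $Z_t$ is the graph of a map $h_t:U_t\to\mathbb R^{n-d}$ as described there. Let $P$ be the projection to the $d$ base coordinates.

By minimality, $\operatorname{fr}Z$ does not follow $w$. Choose a scale $e$ with $\operatorname{dist}(w,\operatorname{fr}Z)/e\to\infty$ and a center $z\in Z$. Let $Q_t$ be the closed cube of radius $e_t$ about $Pz_t$.

We claim that $Q_t\subset U_t$. The lift $v\mapsto(v,h_t(v))$ is $n$-Lipschitz along segments in $U_t$. If a segment from $Pz_t$ in $Q_t$ left $U_t$, the lift would have a limit at the first exit point. This limit would be a point of $\operatorname{fr}Z_t$ within $ne_t$ of $z_t$, which is impossible for large $t$.

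Let $g_t:\mathbb R^d\to Z_t$ be the coordinatewise retraction onto $Q_t$ followed by the lift. This is a bounded $M$-family of $n$-Lipschitz maps. Therefore

$$f_t=P\circ F_t\circ g_{t+m}$$

is an $M$-contraction on $\mathbb R^d$ with constant $1/2$. Let $u$ be its solution.

*Step 3: genericity.* Let $e'\le e$ be a scale, with center $z'\in Z$. Then $Pz'\in Q$ and $g(Pz')=z'$. So the defect of $Pz'$ for $f$ is at most the defect of $z'$ for $F$, which is $o(e')$ by (2.2). Lemma 2.1, applied to $f$, gives

$$|u-Pz'|=o(e'),\qquad\text{and hence}\qquad|g(u)-w|=o(e').\tag{2.4}$$

Let $S$ be an $M$-family in $\mathbb R^d$ with empty interior. Then $g(S)$ has dimension less than $d$, so it does not follow $w$. By (2.3) we can choose $e'\le e$ with $\operatorname{dist}(w,g(S))/e'\to\infty$. Since

$$n\operatorname{dist}(u,S)\ge\operatorname{dist}(g(u),g(S))\ge\operatorname{dist}(w,g(S))-o(e'),$$

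condition (2.1) holds with $Pz'$ and $e'$. ■

**Theorem 2.4.** *Let $F_t(v)$ be definable in $(t,v)$ and $\kappa$-Lipschitz in $v\in\mathbb R^n$, with $\kappa<1$ and $F_t(0)$ bounded. Let $w$ be the bounded solution of $w_t=F_t(w_{t+1})$. Then some tame set contains the sequence $t$ and the coordinates of all the sequences $(w_{t+j})_t$, $j\ge0$.*

**Proof.** Choose $m$ with $\kappa^m\le1/(2n)$. The sequences $h(t)$, with $h$ definable, form an invariant tame set by o-minimality. By Zorn's lemma it is contained in a maximal invariant tame set $M$. The sequence $w$ is the solution of the $M$-contraction $F_t\circ\dots\circ F_{t+m-1}$.

Suppose that $w\notin M^n$. Lemma 2.3 gives an $M$-contraction $f$ with a generic solution $u$ in $\mathbb R^d$. Let $S$ be any $M$-family in $\mathbb R^d$, and apply (2.1) to its boundary. The segment from $u_t$ to $z_t$ eventually misses this boundary, so $u_t\in S_t$ if and only if $z_t\in S_t$. By (T1), this is eventually true or eventually false. It follows that

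$$M'=\{h(\alpha,u):\ h\text{ definable},\ \alpha\text{ a tuple from }M\}$$

is tame.

The identity $u_{t-m}=f_{t-m}(u_t)$ gives $\tau^{-1}M'\subset M'$. Thus $M'\subset\tau M'\subset\tau^2M'\subset\cdots$, and the union of this chain is tame and invariant. It contains $M$ and the coordinates of $u$, which contradicts maximality.

So $w\in M^n$. Finally, $w_{t+j}$ is a definable function of $t$ and $w_{t+im}$ whenever $im\ge j$, and $M$ is invariant. ■

**Theorem 2.5.** *Let the model be definable in an o-minimal structure. The optimal Markov strategies $\phi,\chi$ have the following properties.*

*(a) For every $j$ and every definable set $S$, the relation $(t,\zeta_t,\dots,\zeta_{t+j})\in S$ holds for all large $t$ or fails for all large $t$.*

*(b) There is $N<\infty$ such that, on $t\ge N$, each coordinate of $\zeta_t$ is constant or strictly monotone. Every action coordinate with finitely many possible values is constant on $t\ge N$. In a finite game, the supports of $\phi_t(x)$ and $\chi_t(x)$ are constant on $t>N$.*

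*(c) The sets $\mathbf A_t(x)$ and $\mathbf B_t(x)$ converge in the Hausdorff metric. The limits $\phi_\infty,\chi_\infty$ of $\phi_t,\chi_t$ are stationary optimal strategies for $V_1$.*

*(d) In a decision model, $\phi_\infty$ is lexicographically optimal for $(V_1,V_2)$. If $\phi_t$ is eventually constant, then $\phi_\infty$ is lexicographically optimal for $(V_1,\dots,V_K)$.*

**Proof.** Enlarge the structure so that $\exp$ is definable. Theorem 2.4 then applies to (1.3). By (1.4), the resulting tame set $M$ contains the coordinates of every $(\zeta_{t+j})_t$. Part (a) follows from (T1).

Part (b) follows by considering the signs of the coordinates of $\zeta_{t+1}-\zeta_t$. For the supports, note that a nonnegative sequence that is strictly monotone on $t\ge N$ is positive on $t>N$.

For each $a\in\mathbf A(x)$, the bounded sequence $\operatorname{dist}(a,\mathbf A_t(x))$ belongs to $M$, so it converges. These functions of $a$ are $1$-Lipschitz, so they converge uniformly on $\mathbf A(x)$. This gives Hausdorff convergence, and the same argument applies to $\mathbf B_t(x)$.

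By (b), $\zeta_t$ converges. Passing to the limit in the saddle point inequalities shows that $(\phi_\infty(x),\chi_\infty(x))$ is a saddle point of $r_1+\beta_1\sum_yp(y\mid\cdot)W_\infty(y)$, with value $W_\infty(x)$. This is the optimality equation for $V_1$, and (c) follows.

For (d), let $\phi^t=(\phi_t,\phi_{t+1},\dots)$. Optimality from time $t$ means that, for all $x$ and $\pi$,

$$\sum_k\lambda_{k,t}\bigl(V_k(x;\phi^t)-V_k(x;\pi)\bigr)\ge0.\tag{2.5}$$

By continuity and discounting, $V_k(x;\phi^t)\to V_k(x;\phi_\infty)$. If $\pi$ maximizes $V_1(x;\cdot)$, the first term of (2.5) is nonpositive. Dropping it, dividing by $\lambda_{2,t}$ and passing to the limit gives $V_2(x;\phi_\infty)\ge V_2(x;\pi)$. If $\phi^t=\phi_\infty$ for large $t$, the differences in (2.5) are eventually constant, and the first nonzero one must be positive. ■

**Remark 2.6.** A decision model with finite action sets is semialgebraic once its actions are labelled by integers. Parts (b) and (d) then give the structural assertions of Theorem 3.8 of Feinberg and Shwartz (1994). By Example 1.2, the first assertion of (d) cannot be extended to three criteria.

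## III. The structure of optimal strategies in subanalytic models.

In this section the o-minimal structure is that of the subanalytic sets. We use the following theorem of Parusiński (1994) and Lion and Rolin (1997), in the form given by Cluckers and Miller (2011, Theorem 2.4).

**Preparation theorem.** *Let $f(\alpha,v)$ be subanalytic on $\mathbb R^j\times\mathbb R$. There is a finite partition of $\mathbb R^{j+1}$ into subanalytic graphs and bands over subsets of $\mathbb R^j$, where a band is the set strictly between two graphs, either of which may be infinite. On each band $C$,*

$$f=a_0(\alpha)\,|v-\theta(\alpha)|^{q_0}\,U(\omega),\qquad \omega=\bigl(a_i(\alpha)\,|v-\theta(\alpha)|^{q_i}\bigr)_{i=1}^l.\tag{3.1}$$

*Here the $a_i$ and $\theta$ are subanalytic, the $q_i$ are rational, $v\ne\theta(\alpha)$ on $C$, $\omega$ is bounded on $C$, and $U$ is analytic and nowhere zero on a neighborhood of the closure of $\omega(C)$.*

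We extend the functions of $\alpha$ by zero outside their domains.

Let $\Gamma$ be the multiplicative group generated by the rational powers of the ratios $\beta_k/\beta_1$. A *frame* is a sequence $\xi_t=(\rho_1^t,\dots,\rho_j^t)$ with $\rho_i\in\Gamma$ and $\rho_i<1$. Frames will be enlarged without change of notation. Let $\mathcal E$ be the ring of sequences $\mu^th(\xi_t)$, where $\mu\in\Gamma$, $\xi$ is a frame, and $h$ is real-analytic near $0$.

**Lemma 3.1.** *Every nonzero element of $\mathcal E$ can be written as $\mu^th(\xi_t)$ with $h(0)\ne0$. The set $\mathcal E$ is tame, and it is invariant for every $m$.*

**Proof.** Write $h=\sum_\nu h_\nu\xi^\nu$ and group the terms by the value of $\rho^\nu=\prod_i\rho_i^{\nu_i}$. Only finitely many $\nu$ have $\rho^\nu$ above a given positive number. If the coefficients in every group sum to zero, then $h(\xi_t)=0$. Otherwise let $\mu$ be the largest value whose group has a nonzero sum $c$.

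By Dickson's lemma, the set $\{\nu:\rho^\nu<\mu\}$ has finitely many minimal elements $\nu(i)$. The corresponding part of the series is therefore $\sum_i\xi^{\nu(i)}h_i(\xi)$, with convergent $h_i$. Hence

$$h(\xi_t)=\mu^t\Bigl(c+\sum_i(\rho^{\nu(i)}/\mu)^t\,h_i(\xi_t)\Bigr),$$

which has the required form in a larger frame.

It follows that signs in $\mathcal E$ are eventually constant, that positive elements have all their rational powers in $\mathcal E$, and that bounded elements have the form $h(\xi_t)$. So a bounded tuple from $\mathcal E$ may be substituted into any function that is analytic near its limit.

Closure under subanalytic functions follows by induction on the number of variables. For $(\alpha,v)\in\mathcal E^{j+1}$, the induction hypothesis shows that $(\alpha_t,v_t)$ eventually stays in one piece of the partition for $f$. On a graph, $f$ is a function of $\alpha$. On a band, we use (3.1).

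Invariance holds because a shift multiplies the entries of a frame by constants. ■

Let $u$ be a sequence in $\mathbb R^d$ that is generic over $\mathcal E$. A *chart* is a pair $(z,\rho)$ with $z\in\mathcal E^d$, $\rho\in\Gamma$, $\rho\le1$ and $|u_t-z_t|=o(\rho^t)$. A property holds *in the chart* if there are $\epsilon>0$ and $t_0$ such that it holds at all points $z_t+\rho^ty$ with $|y|<\epsilon$ and $t\ge t_0$. A family of functions $f_t$ is *regular* in the chart if it vanishes there, or if it satisfies there

$$f_t(z_t+\rho^ty)=\mu^th(\xi_t,y),\qquad h\text{ analytic},\quad h(0,0)\ne0.\tag{3.2}$$

We call $\mu\in\Gamma$ its *rate*.

Both notions pass from $(z,\rho)$ to any chart $(z',\rho')$ with $\rho'\le\rho$. To see this, substitute $y=\rho^{-t}(z'_t-z_t)+(\rho'/\rho)^ty'$, and note that the first term belongs to $\mathcal E^d$ and tends to zero. So finitely many requirements, each met in some chart, can be met in a single chart.

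By (2.1) and Lemma 3.1, every $\mathcal E$-family with empty interior is avoided in some chart. In particular, every $\mathcal E$-family of functions is $C^1$ in some chart. We set partial derivatives equal to zero where they do not exist.

Suppose that $f$ is $C^1$ in a chart and that its partial derivatives are regular there, with rates at most $\mu$. Integration along the segment from $0$ to $y$ gives an analytic $h$ with

$$f_t(z_t+\rho^ty)=f_t(z_t)+(\rho\mu)^th(\xi_t,y),\qquad h(\xi,0)=0,\qquad \partial_yh(0,0)=\lim_t\mu^{-t}\nabla f_t(z_t).\tag{3.3}$$

**Lemma 3.2.** *If $u$ is generic over $\mathcal E$, then every $\mathcal E$-family of functions $f_t:\mathbb R^d\to\mathbb R$ is regular in some chart.*

**Proof.** We use induction on $j$ for families that depend only on $v_1,\dots,v_j$. The case $j=0$ is Lemma 3.1.

For $j\ge1$, apply the preparation theorem with $v_j$ as the last variable. The pieces define $\mathcal E$-families that partition $\mathbb R^d$. A chart that avoids their boundaries lies in a single piece, by connectedness and (T1). This piece has interior points, so it comes from a band $C$, and (3.1) holds in the chart. By induction we may assume that the $a_i$ and the partial derivatives of $\theta$ are regular in the chart. We may also assume that $\theta$ is $C^1$ there.

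We show that $\ell=v_j-\theta$ is regular. Its partial derivatives are regular, and one of them equals $1$. Apply (3.3) to $\ell$, with $\mu$ the largest of their rates. Then $\partial_yh(0,0)\ne0$, so $h(0,\cdot)$ takes both signs arbitrarily near $0$. Since $\ell$ is continuous and has no zero in the chart, $\ell_t(z_t)$ cannot be $o((\rho\mu)^t)$. By Lemma 3.1, $\ell_t(z_t)=\mu_1^t\,b(\xi_t)$ with $b(0)\ne0$ and $\mu_1\ge\rho\mu$. Thus

$$\ell_t(z_t+\rho^ty)=\mu_1^t\bigl(b(\xi_t)+(\rho\mu/\mu_1)^th(\xi_t,y)\bigr).$$

This has the form (3.2), because $h(0,0)=0$.

Consequently every $a_i|\ell|^{q_i}$ is regular. The components of $\omega$ are bounded, so they vanish or have rates at most $1$. Hence $\omega$ is an analytic function of $(\xi_t,y)$ whose value at the origin lies in the closure of $\omega(C)$. Therefore $U(\omega)$ is regular, and so is $f$. ■

**Lemma 3.3.** *No $\mathcal E$-contraction has a solution that is generic over $\mathcal E$.*

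**Proof.** Suppose that $f$ has constant $\kappa<1$ and a generic solution $u$. Choose a chart in which the components of the family $(f_{t-m})_t$ are $C^1$ with regular partial derivatives. These derivatives are bounded, so (3.3) holds with $\mu=1$ and with $\|\partial_yh(0,0)\|\le\kappa$ in the maximum row sum norm.

The sequence $y_t=\rho^{-t}(u_t-z_t)$ tends to zero and satisfies

$$y_t=\rho^{-t}\bigl(f_t(z_{t+m})-z_t\bigr)+\rho^mh(\xi_{t+m},y_{t+m}).$$

The first term on the right belongs to $\mathcal E^d$. It tends to zero because the other two terms do. Also $\xi_{t+m}=D\xi_t$, where $D$ is diagonal with entries in $(0,1)$. After enlarging the frame we therefore have

$$y_t=H(\xi_t,y_{t+m}),\qquad H\text{ analytic},\quad H(0,0)=0,\quad\|\partial_yH(0,0)\|\le\kappa.\tag{3.4}$$

Fix $\kappa'\in(\kappa,1)$. Choose a complex polydisc $|\xi|\le\delta$, $|y|\le\epsilon$ on which $H$ is holomorphic, $\|\partial_yH\|\le\kappa'$ and $|H(\xi,0)|\le(1-\kappa')\epsilon$. Consider the holomorphic maps $Y$ on $|\xi|<\delta$ that are bounded by $\epsilon$ and real at real points. They form a complete metric space, and

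$$Y\mapsto H(\xi,Y(D\xi))$$

is a contraction of this space. Let $Y$ be its fixed point.

For large $t$, both $y_t$ and $Y(\xi_t)$ solve (3.4) within $|y|\le\epsilon$. Their difference at time $t$ is at most $\kappa'$ times their difference at time $t+m$, so they coincide. Then $u_t=z_t+\rho^tY(\xi_t)$ belongs to $\mathcal E^d$, which contradicts genericity. ■

**Theorem 3.4.** *Let the model be subanalytic. There are $N<\infty$, numbers $\rho_1,\dots,\rho_j\in\Gamma\cap(0,1)$, and a map $\Psi$ that is real-analytic near $0$, such that*

$$(W_t,\phi_t,\chi_t)=\Psi(\rho_1^t,\dots,\rho_j^t)\qquad\text{for all }t\ge N.$$

*Each coordinate is eventually constant or differs from its limit by $(c+o(1))\mu^t$, with $c\ne0$ and $\mu\in\Gamma\cap(0,1)$. If $K=2$, the expansion is a convergent power series in $(\beta_2/\beta_1)^{t/q}$ for some integer $q\ge1$.*

**Proof.** Choose $m$ with $\beta_1^m\le1/(2n)$. Since $\lambda\in\mathcal E^K$, the family $T_t\circ\dots\circ T_{t+m-1}$ is an $\mathcal E$-contraction, and its solution is $W$. Lemmas 2.3 and 3.3 give $W\in\mathcal E^n$. By (1.4), the coordinates of $\zeta$ are bounded elements of $\mathcal E$. The first two assertions now follow from Lemma 3.1. For $K=2$, take $q$ to be a common denominator of the rational exponents that define the $\rho_i$. ■

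We turn to computation. Call the model *algebraic* if the $\beta_k$ are algebraic numbers and the data are semialgebraic with algebraic coefficients. We assume this through Remark 3.9.

A *semialgebraic family* has the form $Z_t=\{w:(\lambda_t,w)\in Z\}$, with $Z$ semialgebraic. It is *effective* if $Z$ has algebraic coefficients. The vectors $\lambda_{t\pm1}$ and the numbers $\mu^t$, $\mu\in\Gamma$, are semialgebraic functions of $\lambda_t$ with algebraic coefficients. They may therefore be used in defining such families.

**Lemma 3.5.** *Let $\mathcal P(\lambda,c)$ be a first-order formula over the ordered field of reals, with algebraic coefficients. If $\mathcal P(\lambda_t,c)$ holds for all large $t$ for some real vector $c$, then it does so for some algebraic $c$. For algebraic $c$, one can decide whether it holds for all large $t$ and, if so, compute a time from which it holds.*

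**Proof.** Quantifier elimination (Tarski 1951) reduces $\mathcal P(\lambda_t,c)$ to sign conditions on finitely many sums $\sum_ip_i(c)\mu_i^t$. Here $\mu_1>\mu_2>\dots>0$ are algebraic, and the $p_i$ are polynomials with algebraic coefficients. The eventual sign of such a sum is that of its first nonzero term. This sign persists from the first time at which the term exceeds, in absolute value, the sum of the absolute values of the later terms. This proves the second assertion.

It also shows that the admissible vectors $c$ form a semialgebraic set with algebraic coefficients. If such a set is nonempty, it contains an algebraic point. ■

Fix an integer $R>\sum_k\max|r_k|/(1-\beta_1)$, so that $\sup_t|W_t|<R$. For semialgebraic families $S$ and $Z$, consider the condition

$$Z_t\text{ is a nonempty closed subset of }S_t\cap[-R,R]^n,\qquad T_t(Z_{t+1})\subset Z_t.\tag{3.5}$$

The next lemma shows that every eventual semialgebraic property of $W$, including an exact equality, has a certificate of this form.

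**Lemma 3.6.** *If (3.5) holds for all $t\ge N$, then $W_t\in S_t$ for all $t\ge N$. Conversely, if $W_t\in S_t$ for all large $t$, then some semialgebraic family $Z$ satisfies (3.5) for all large $t$.*

**Proof.** Under (3.5), the distances from $W_t$ to $Z_t$ are bounded and satisfy $\operatorname{dist}(W_t,Z_t)\le\beta_1\operatorname{dist}(W_{t+1},Z_{t+1})$. Hence they vanish.

For the converse, let $Y$ be a semialgebraic family of least dimension that eventually contains $W$. Taking closures, we may assume that $Y_t$ is closed. Put

$$Y'_t=\{w\in Y_t:\ w\notin S_t\ \text{ or }\ T_{t-1}w\notin Y_{t-1}\}.$$

Eventually $W_t\notin Y'_t$. The frontier of $Y'$ is empty or has smaller dimension than $Y$. Since $W\in\mathcal E^n$, minimality and (T1) show that $W_t$ is eventually outside this frontier too. Thus $\min\{1,\operatorname{dist}(W_t,Y'_t)\}$ is a positive element of $\mathcal E$. It eventually exceeds $2\rho^t$ for some $\rho\in\Gamma\cap(0,1)$.

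Truncating the series in Theorem 3.4 gives a finite sum $z_t=\sum_ic_i\mu_i^t$, with $\mu_i\in\Gamma$ and $|W_t-z_t|=o(\rho^t)$. Define

$$Z_t=\{w\in Y_t:\ |w-z_t|\le\rho^t\}.$$

For large $t$, this closed set contains $W_t$, lies in $[-R,R]^n$ and misses $Y'_t$. Hence $Z_t\subset S_t$ and $T_t(Z_{t+1})\subset Y_t$. Moreover, for $w\in Z_{t+1}$ and large $t$,

$$|T_tw-z_t|\le\beta_1|w-W_{t+1}|+|W_t-z_t|\le(\beta_1\rho+o(1))\rho^t\le\rho^t.$$

So $T_t(Z_{t+1})\subset Z_t$. ■

**Algorithm 3.7.** The input is an algebraic model and a rational number $\eta\in(0,1)$.

0. Choose a power $\rho$ of $\beta_2/\beta_1$ with $\rho\le\eta$.

1. Enumerate all triples $(\hat\zeta,s,Z)$. Here $\hat\zeta_t=c_0+\sum_ic_i\mu_i^t$ is a finite sum with algebraic vectors $c_i$ and $\mu_i\in\Gamma\cap(0,1)$, $s$ is a vector with entries in $\{-1,0,1\}$, and $Z$ is an effective family.

2. For the current triple, let $S_t$ be the set of $w$ for which the vectors $\zeta'=\Phi(\lambda_{t-1},w)$ and $\zeta''=\Phi(\lambda_{t-2},T_{t-1}w)$ satisfy
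$$|\zeta''-\hat\zeta_{t-2}|\le\rho^{t-2},\qquad\operatorname{sign}(\zeta'-\zeta'')=s.$$

3. Use Lemma 3.5 to test whether (3.5) holds for all large $t$. If it does not, go to the next triple. If it does, compute a time $N\ge2$ from which it holds, and output $N$, $s$ and $\hat\zeta$.

**Theorem 3.8.** *Algorithm 3.7 terminates, and its output satisfies*

$$\operatorname{sign}(\zeta_{t+1}-\zeta_t)=s,\qquad|\zeta_t-\hat\zeta_t|\le\eta^t\qquad\text{for all }t\ge N.$$

*Thus it finds a time $N$ as in Theorem 2.5(b) and the exact limit $(W_\infty,\phi_\infty,\chi_\infty)=c_0$, whose coordinates are algebraic. It also determines which coordinates are eventually constant and, in a finite game, the eventual supports.*

**Proof.** If the algorithm stops, Lemma 3.6 gives $W_t\in S_t$ for $t\ge N$. For $w=W_t$ we have $\zeta'=\zeta_{t-1}$ and $\zeta''=\zeta_{t-2}$, so the output is correct. A probability vanishes for $t>N$ exactly when its entries in $s$ and $c_0$ are both zero, and this determines the supports.

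It remains to prove termination. By Theorem 3.4, there are a vector $s$ and a finite sum $\hat\zeta$ with real coefficients for which $W_t\in S_t$ eventually. Lemma 3.6 supplies a semialgebraic family $Z$ that eventually satisfies (3.5). Regard the real coefficients of $\hat\zeta$ and $Z$ as the vector $c$ of Lemma 3.5. They can then be replaced by algebraic coefficients, so some enumerated triple passes the test. ■

**Remark 3.9.** For any effective family $S$, we can decide whether $W_t\in S_t$ for all large $t$ by searching in parallel for certificates for $S$ and for its complement. We claim no complexity bound for these searches. The algorithm describes the tail of the optimal strategies. The earlier values can be approximated to any accuracy from (1.3), but we do not claim that the earlier actions can be computed exactly when the action sets are infinite.

We close with two decision models that show the role of the hypotheses. Both have one state and $(\beta_1,\beta_2)=(\frac12,\frac14)$, and we write $\lambda=2^{-t}$.

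**Example 3.10.** Definability in Theorem 2.5 cannot be replaced by infinite differentiability. Let the actions be $(a,i)\in[0,1]\times\{0,1\}$, and put

$$r_1=-a^2,\qquad r_2=2a+i\,g(a),\qquad g(a)=\exp(-1/a)\cos(\pi\log_2a),\quad g(0)=0.$$

An optimal action at time $t$ maximizes $-(a-\lambda)^2+\lambda i\,g(a)$. Comparison with $(\lambda,0)$ gives $(a-\lambda)^2\le\lambda|g(a)|$. So $a\le2\sqrt\lambda$, and then

$$(a-\lambda)^2\le\lambda\exp\bigl(-1/(2\sqrt\lambda)\bigr)=o(\lambda^2).$$

Hence $\log_2a=-t+o(1)$, and $g(a)$ has sign $(-1)^t$ for large $t$. Every optimal strategy eventually alternates between $i=1$ and $i=0$.

**Example 3.11.** Subanalyticity in Theorem 3.4 cannot be replaced by definability. Let $\mathbf A=[0,1]$, $r_1(a)=-\exp(-1/a)$ with $r_1(0)=0$, and $r_2(a)=a$. For large $t$ the optimal action is positive, tends to zero, and satisfies $a^{-2}\exp(-1/a)=\lambda$. Thus $\phi_t\sim1/(t\ln2)$, and the convergence is not geometric.

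## References

Almagor, S., Chistikov, D., Ouaknine, J. and Worrell, J. (2018). O-Minimal Invariants for Linear Loops. *Proc. ICALP 2018*.

Altman, E., Feinberg, E. A., Filar, J. A. and Gaitsgory, V. A. (2001). Perturbed Zero-Sum Games with Applications to Stochastic and Repeated Games. *Ann. Internat. Soc. Dynam. Games* **6**.

Altman, E., Feinberg, E. A. and Shwartz, A. (2000). Weighted Discounted Stochastic Games with Perfect Information. *Ann. Internat. Soc. Dynam. Games* **5**.

Aschenbrenner, M., van den Dries, L. and van der Hoeven, J. (2024). The Theory of Maximal Hardy Fields. arXiv:2408.05232.

Bahmani, S., Paul, S., Schewe, S., Tasdighi Kalat, S. and Trivedi, A. (2026). Social Welfare under Heterogeneous Time Preferences. arXiv:2605.12251.

Bewley, T. and Kohlberg, E. (1976). The Asymptotic Theory of Stochastic Games. *Math. Oper. Res.* **1**, 197–208.

Bolte, J., Gaubert, S. and Vigeral, G. (2015). Definable Zero-Sum Stochastic Games. *Math. Oper. Res.* **40**, 171–191.

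Cano, J. and Fortuny Ayuso, P. (2012). Power Series Solutions of Non-Linear q-Difference Equations and the Newton-Puiseux Polygon. arXiv:1209.0295.

Carmon, Y. and Shwartz, A. (2009). Markov Decision Processes with Exponentially Representable Discounting. *Oper. Res. Lett.* **37**, 51–55.

Cluckers, R. and Miller, D. J. (2011). Stability under Integration of Sums of Products of Real Globally Subanalytic Functions and Their Logarithms. *Duke Math. J.* **156**, 311–348. arXiv:0911.4373.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

Feinberg, E. A. and Shwartz, A. (1994). Markov Decision Models with Weighted Discounted Criteria. *Math. Oper. Res.* **19**, 152–168.

Filar, J. A. and Vrieze, O. J. (1992). Weighted Reward Criteria in Competitive Markov Decision Processes. *Z. Oper. Res.* **36**, 343–358.

Gontsov, R., Goryuchkina, I. and Lastra, A. (2020). On the Convergence of Generalized Power Series Solutions of q-Difference Equations. arXiv:2011.06384.

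Kaplansky, I. (1942). Maximal Fields with Valuations. *Duke Math. J.* **9**, 303–321.

Le Gal, O., Matusinski, M. and Sanz Sánchez, F. (2020). Solutions of Definable ODEs with Regular Separation and Dichotomy Interlacement versus Hardy. arXiv:2012.06998.

Lion, J.-M. and Rolin, J.-P. (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* **47**, 859–884.

*Non-oscillation of Gradient Trajectories for Definable Potentials* (2026). Preprint, arXiv:2612.33902.

Parusiński, A. (1994). Lipschitz Stratification of Subanalytic Sets. *Ann. Sci. École Norm. Sup.* **27**, 661–696.

Speissegger, P. (1999). The Pfaffian Closure of an O-minimal Structure. *J. Reine Angew. Math.* **508**, 189–211.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry.* University of California Press.
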